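# How Many Kernel Evaluations Does the Vendi Score Need? The Optimal Trade-off Between Accuracy and Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Ospanov and Farnia showed that truncating the kernel spectrum at level $t$ makes the Vendi score estimable from finitely many samples, and they left its computational–statistical trade-off open. We determine this trade-off, up to logarithmic factors, with cost measured in kernel evaluations. For every order $1\le\alpha<2$, approximating the $t$-truncated Vendi score within a factor $F\ge2$ takes
$$\widetilde\Theta\Big(\frac{t^2}{F^{4\alpha/(2-\alpha)}}+\frac{t}{F^2}\Big)$$
evaluations. The same formula, with $t=n$, holds for the ordinary Vendi score of $n$ given samples. The lower bound applies to all randomized adaptive algorithms, including every Nyström-type method. At order 1, scoring a uniform subsample attains the bound. For $1<\alpha<2$, every method that forms the full kernel matrix of a sample is polynomially suboptimal over a range of $F$, and we give an adaptive estimator that attains the bound.

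## 1 Introduction

The Vendi score [1, 3] and the RKE score [2] measure the diversity of generated data through a similarity kernel. If $K$ is the kernel matrix of $n$ samples and $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $K/n$, then
$$\mathrm{Vendi}_\alpha=\Big(\sum_i\lambda_i^\alpha\Big)^{\frac1{1-\alpha}},\qquad \mathrm{Vendi}_1=\exp\Big(\sum_i\lambda_i\log\frac1{\lambda_i}\Big),\qquad \mathrm{RKE}=\mathrm{Vendi}_2 .$$
Ospanov and Farnia [4] observed that $\mathrm{Vendi}_1$ can be far from its limit at every affordable sample size. They proposed the $t$-truncated score as an attainable target and related it to the Nyström and FKEA approximations. They closed by asking about other approximation methods and about the trade-off between computation and accuracy.

The RKE score is cheap. Its inverse is the mean of the squared entries of $K$, so $O(n)$ random entries determine it within a factor 2. The other orders are normally computed from the whole matrix. Could a well-chosen small set of entries suffice for them too, if some accuracy is given up? We answer this for all $1\le\alpha<2$.

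### 1.1 Our Results on the Order-1 Vendi Score

A factor-$F$ approximation of $\mathrm{Vendi}_1$ takes $\widetilde\Theta(n^2/F^4)$ evaluations. Any constant factor therefore requires $n^2/\mathrm{polylog}(n)$ entries, and a budget of $n^{2-\varepsilon}$ forces an error factor of about $n^{\varepsilon/4}$.

The reason is an indistinguishability theorem. For every $D\le n$, an algorithm with $D^2/\mathrm{polylog}(n)$ evaluations cannot tell whether 99% of the spectral mass is spread evenly over all $n$ directions or lies in only $D$ of them.

### 1.2 Our Results on the Orders Between Vendi and RKE

For $1<\alpha<2$, it pays to draw many samples and compare only selected pairs. Take $\alpha=1.5$, one of the orders used in the experiments of [4]. The optimal cost is $\widetilde\Theta(t^2/F^{12}+t/F^2)$, whereas forming the kernel matrix of a sufficient sample costs $\widetilde\Omega(t^2/F^8)$. At $F=t^{0.1}$ these are $t^{0.8}$ and $t^{1.2}$.

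In summary, we prove:

- matching upper and lower bounds, up to logarithms, for all $1\le\alpha<2$ and $F\ge2$;
- that the Vendi score of $t$ samples is, with probability 0.9, within a universal factor of the $t$-truncated population Vendi;
- a polynomial separation between adaptive evaluation and subsampling for $1<\alpha<2$;
- a near-quadratic lower bound for the Gaussian kernel.

## 2 Related Works

**Convergence of diversity scores.** Bach [5] and Ospanov and Farnia [4] bound the error of plug-in estimators. Farnia, Jalali and Ospanov [6] show that log-Vendi concentrates around its mean, which increases with the sample size. The Nyström method [1, 3] and FKEA [7] reduce the running time. These works analyze particular estimators, while our lower bounds cover all algorithms based on kernel values.

**Lower bounds for spectral estimation.** The closest results we know concern measurements fixed in advance. Bakshi, Chepurko and Jayaram [8] give non-adaptive entry-query bounds for Schatten-1 and Ky Fan norms of bounded matrices, at inverse-polylogarithmic accuracy. Yang [9] proves that oblivious linear sketches of the nuclear norm need $n^2/\mathrm{polylog}(n)$ measurements at constant accuracy. Brennan, Bresler and Huang [10] compare Wishart and Gaussian matrices on a fixed set of entries. Our bounds allow adaptive queries, hold for positive semidefinite (PSD) matrices with unit diagonal, and remain tight for polynomially large factors.

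**Techniques.** Matching logarithmically many moments is the standard route to lower bounds for discrete entropies [11–13], and Theorem 5 follows it directly. Lemma 1 is in the spirit of Fourier growth bounds for decision trees [14, 15], and it uses the high-temperature expansion of the Ising model. Our recursive test and its cost analysis are modeled on sublinear algorithms for maximum matching [16–18]. The operator-logarithm step in Theorem 3 is familiar from the convex split lemma [19].

## 3 Preliminaries

### 3.1 Population and Truncated Vendi Scores

Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ takes unit-norm values in a separable Hilbert space. For a distribution $P$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C_X=\mathbb E\,\phi(x)\phi(x)^\top$. They sum to 1, and the nonzero ones are also those of the integral operator with kernel $k$ on $L^2(P)$. The formulas of Section 1 then define $\mathrm{Vendi}_\alpha(P)$.

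Following [4], put $\tau=\sum_{i>t}\lambda_i$. The score $\mathrm{Vendi}^{(t)}_\alpha(P)$ is obtained by applying the same formulas to
$$\lambda_i^{\rm trunc}=\lambda_i+\tau/t,\qquad 1\le i\le t.$$

We write $H$ for von Neumann entropy, $\|\cdot\|_\alpha$ for $\ell_\alpha$ and Schatten norms, and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ depend at most on $\alpha$. A tilde hides factors $C(\log t)^C$, or $C(\log n)^C$ for matrices.

### 3.2 The Kernel-Evaluation Model

**Definition 1.** An *$F$-approximation* of $V$ is an output that lies in $[V/F,FV]$ with probability at least $2/3$.

- $Q_\alpha(t,F)$ is the least number of evaluations that yields an $F$-approximation of $\mathrm{Vendi}^{(t)}_\alpha(P)$ for every $k$ and $P$. The algorithm may draw any number of independent samples, but it observes only the kernel values that it requests.
- $Q^{\rm mat}_\alpha(n,F)$ is the least number of entry queries that yields an $F$-approximation of $\mathrm{Vendi}_\alpha$ for every $n\times n$ *kernel matrix*, meaning a PSD matrix with unit diagonal.

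Algorithms may be randomized and adaptive, and they receive exact real values. Taking $P$ uniform on $n$ points shows that
$$Q_\alpha^{\rm mat}(n,F)\le Q_\alpha(n,F).\tag{1}$$

The model includes Nyström methods and pivoted Cholesky with any selection rule based on kernel values. It excludes methods such as FKEA that work on the coordinates of the samples.

## 4 Kernel-Evaluation Complexity of Vendi Scores

Our main result is the following.

**Theorem 1.** *Fix $1\le\alpha<2$. For $2\le F\le\sqrt t$, both $1+Q_\alpha(t,F)$ and $1+Q^{\rm mat}_\alpha(t,F)$ are*
$$\widetilde\Theta\Big(\frac{t^2}{F^{4\alpha/(2-\alpha)}}+\frac t{F^2}\Big).$$

*Proof.* See Appendix A.4.

The first term of the lower bound comes from the next construction.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $0<\eta\le1/2$, and let $2\le D\le n$ and $1\le q\le c\eta^4D^2/\log^{10}n$ be integers. Then there are random $n\times n$ kernel matrices $K_0,K_1$ such that:*

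*(a) always $K_0\succeq(1-\eta)I$ and, for all $1\le\alpha\le2$,*
$$\|K_0/n\|_\alpha\le 2n^{1/\alpha-1}+Cq^{\frac{2-\alpha}{4\alpha}}D^{-1/2}\log^4n;$$

*(b) the $D$ largest eigenvalues of $K_1/n$ always sum to at least $1-\eta$;*

*(c) the acceptance probabilities of any $q$-query algorithm on $K_0$ and on $K_1$ differ by at most $1/4$.*

*Proof.* See Appendix A.1.

Independent Gaussian noise would hide a rank-$D$ component, but noise of the required size destroys positivity. The proof instead uses a sequence of PSD low-rank layers at geometrically decreasing scales. Each layer simulates the noise needed to hide a change in the layer above it.

Every kernel matrix is a cosine-similarity matrix. The construction also transfers to the Gaussian kernel.

**Corollary 1.** *For Gaussian kernel matrices of any fixed bandwidth and unrestricted data dimension, an $F$-approximation of $\mathrm{Vendi}_1$ with $q$ entry queries requires $1+q=\widetilde\Omega(n^2/F^{4e})$.*

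*Proof.* See Appendix A.5.

## 5 Estimators Attaining the Optimal Trade-off

At order 1, the ordinary score of a small sample suffices.

**Theorem 3.** *For every $k$, $P$ and $m\le t$, with probability at least $0.9$,*
$$c\,\mathrm{Vendi}_1(x_1,\dots,x_m)\le \mathrm{Vendi}_1^{(t)}(P)\le C\,\frac tm\,\mathrm{Vendi}_1(x_1,\dots,x_m).$$

*Proof.* See Appendix A.2.

For higher orders we add a test that detects rare large entries spread over many different samples.

**Definition 2.** Given a threshold $\gamma>0$ and an integer $r\ge0$, the procedure $\mathrm{Alive}_\gamma(x,r)$ does the following for $j=1,\dots,r$:

> Draw a fresh $y\sim P$ and evaluate $k(x,y)$. If $|k(x,y)|\ge\gamma$, call $\mathrm{Alive}_\gamma(y,\lfloor j/2\rfloor)$ with fresh randomness. If that call returns true, stop and return false.

If it completes all $r$ steps, it returns true.

**Definition 3.** Let $1<\alpha<2$, let $p=\alpha/(\alpha-1)$, and let $m\le t$ be a power of two.

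1. Draw $x_1,\dots,x_m,y_1,\dots,y_m$ independently from $P$, and set $L_0=\big\|\frac1m[k(x_i,y_j)]_{i,j}\big\|_\alpha$.
2. For all powers of two $\gamma\in[m^{-2},1]$ and $r\in[m,m^2]$, run $\mathrm{Alive}_\gamma(x,r)$ on $m^2/r$ fresh samples $x$. Let $\widehat\nu_{\gamma,r}$ be the fraction of false answers, and set $L_{\gamma,r}=\gamma r^{-1/p}\,\widehat\nu_{\gamma,r}^{1/\alpha}$.
3. With $L$ the largest of $L_0$ and all the $L_{\gamma,r}$, output $\widehat V=\min\{L^{-p},t\}$.

**Theorem 4.** *This estimator makes $O(m^2\log^3(2m))$ evaluations in expectation. With probability at least $0.9$,*
$$\frac1{C\log^Ct}\le\frac{\widehat V}{\mathrm{Vendi}^{(t)}_\alpha(P)}\le C\log^Ct\,\Big[\Big(\frac tm\Big)^{\frac{2-\alpha}\alpha}+\frac t{m^2}\Big].$$

*Proof.* See Appendix A.3.

The estimator draws far more than $m$ samples. Our last result shows that extra samples are needed.

**Theorem 5.** *Fix $1<\alpha<2$ and $F\ge2$. An algorithm that $F$-approximates $\mathrm{Vendi}^{(t)}_\alpha(P)$ for every $k$ and $P$ from $N$ samples requires $1+N=\widetilde\Omega(t/F^{2/(2-\alpha)})$, even with unlimited evaluations.*

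*Proof.* See Appendix A.6.

The full kernel matrix of such a sample has $\widetilde\Omega(t^2/F^{4/(2-\alpha)})$ entries. In Theorem 1, the corresponding exponent of $F$ is $\alpha$ times larger.

## 6 Conclusion

We determined, up to logarithmic factors, how accurately a given number of kernel evaluations can approximate the Vendi score of any order in $[1,2)$. At order 1, no selection of entries improves polynomially on uniform subsampling in the worst case. At the higher orders, adaptive selection does. We have not optimized the logarithms or tested the new estimator on data. The full trade-off for $\alpha>2$ and the sharp exponent for the Gaussian kernel are not settled here.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Taking $c$ small forces $n$ to be large. Set
$$J=\lceil3\log_2n\rceil,\qquad \Delta=12J\sqrt q,$$
so that $2^J\ge n^3\ge q$.

We regard an input as a real vector indexed by the pairs $e=\{i,j\}$ with $i\ne j$. We extend the algorithm arbitrarily to all such vectors, with at most $q$ queries and no repeated query. For $g\in\{\pm1\}^n$ and $T\subseteq[n]$, write $g_T=\prod_{i\in T}g_i$ and $\chi(g)=(g_e)_e$. Throughout, $g$ is uniform and $\xi$ is an independent standard Gaussian vector.

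**Lemma 1.** *The acceptance probability $f(\theta)$ of a $q$-query algorithm on $\theta\chi(g)+\xi$ extends to an entire function. It satisfies $|f(\theta)|\le2$ for all complex $\theta$ with $|\theta|^2\le1/\Delta$.*

*Proof.* By averaging, assume that the algorithm is deterministic. Run it on $\xi$, and let $G$ be the graph of pairs queried so far. Put $\beta=1/(3\sqrt q)$. For $T\subseteq[n]$ define
$$Z_T=\mathbb E_g\Big[g_T\prod_{e\in G}\exp\big(\theta\xi_eg_e-\theta^2/2\big)\Big],\qquad N_T=\sum_{S\subseteq G:\ \partial S=T}\beta^{|S|},$$
where $\partial S$ is the set of odd-degree vertices of $S$.

For real $\theta$, the final $Z_\emptyset$ is the likelihood ratio of the transcript. Thus $f(\theta)=\mathbb E[\mathbf 1_{\rm accept}Z_\emptyset]$, and this expression is entire in $\theta$. It suffices to bound $\mathbb E|Z_\emptyset|$.

Suppose that $e$ is queried next, and use primes for updated values. Given the past, $\xi_e$ is standard Gaussian. With $\mathsf h_j$ the orthonormal Hermite polynomials,
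$$N_T'=N_T+\beta N_{T\triangle e},\qquad Z_T'=Z_T\sum_{j\ \rm even}\frac{\theta^j\mathsf h_j(\xi_e)}{\sqrt{j!}}+Z_{T\triangle e}\sum_{j\ \rm odd}\frac{\theta^j\mathsf h_j(\xi_e)}{\sqrt{j!}}.$$
Gaussian hypercontractivity [20] states that $\|\sum_j c_j\mathsf h_j\|_{L^{2J}}^2\le\sum_j(2J-1)^j|c_j|^2$ for complex $c_j$. Let $z=(2J-1)|\theta|^2\le\beta/2$. Using $\cosh z\le e^{z^2/2}$ and $\tanh z\le z$, we obtain
$$\mathbb E\big[|Z'_T|^{2J}\mid{\rm past}\big]\le e^{Jz^2/2}\big(|Z_T|^2+z|Z_{T\triangle e}|^2\big)^J.$$

By induction, $N_T=0$ implies $Z_T=0$. Define $U_T=|Z_T|^{2J}/N_T^{J-1}$, with $0/0=0$. The function $(a,b)\mapsto a^J/b^{J-1}$ is convex and homogeneous of degree one, hence subadditive. Therefore
$$\mathbb E[U'_T\mid{\rm past}]\le e^{Jz^2/2}\Big(U_T+\frac{z^J}{\beta^{J-1}}U_{T\triangle e}\Big)\le e^{Jz^2/2}\Big(U_T+\frac\beta qU_{T\triangle e}\Big).$$
Summing over $T$ removes the dependence on which pair was chosen. Initially $\sum_TU_T=1$, so at the end
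$$\mathbb EU_\emptyset\le e^{qJz^2/2+\beta}\le e^{J/72+1/3}.$$

A graph with all degrees even is an edge-disjoint union of cycles. If $A$ is the adjacency matrix of $G$, the number of cycles of length $l\ge3$ is at most $\operatorname{tr}A^l/(2l)\le(2q)^{l/2}/6$. Since $\beta\sqrt{2q}\le1/2$,
$$N_\emptyset\le\prod_{\text{cycles }S\subseteq G}(1+\beta^{|S|})\le\exp\Big(\sum_{l\ge3}2^{-l}/6\Big)=e^{1/24}.$$
Hence $\mathbb E|Z_\emptyset|^{2J}\le e^J$, and so $\mathbb E|Z_\emptyset|\le2$. ∎

For a finitely supported nonnegative measure $\mu$ on $[0,\infty)$, define
$$X_\mu=\sqrt{\mu(\{0\})}\,\xi+\sum_{\lambda>0}\ \sum_{a=1}^{n_\lambda}\lambda\chi(g_{\lambda,a}),\qquad n_\lambda\sim\mathrm{Poi}\big(\mu(\{\lambda\})/\lambda^2\big),$$
with all ingredients independent. We call each term $\lambda\chi(g_{\lambda,a})$ a *spike* of weight $\lambda$. Adding measures corresponds to adding independent vectors. Each entry of $X_\mu$ is centered, with variance equal to the total mass $|\mu|$.

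**Lemma 2.** *Let $\mu,\mu'$ be supported in $[0,\ell]$ and have equal moments of degrees $0,\dots,J-1$. If $\kappa(\{0\})\ge4\Delta\ell^2$, the acceptance probabilities on $X_{\kappa+\mu}$ and $X_{\kappa+\mu'}$ differ by at most $2^{1-J}|\mu|/\ell^2$.*

*Proof.* Let $\psi(x)$ be the acceptance probability on $x+X_\kappa$. Because $X_\kappa$ has a Gaussian part, $\psi$ is smooth with bounded derivatives. Put $\mu_s=(1-s)\mu+s\mu'$ and $f_s(\lambda)=\mathbb E\psi(X_{\mu_s}+\lambda\chi(g))$.

The vector $\chi(g)$ is centered with identity covariance. So $f_s'(0)=0$, and $f_s''(0)$ is the expected Laplacian of $\psi$. Differentiating in the Poisson means and in the Gaussian variance gives
$$\frac d{ds}\mathbb E\psi(X_{\mu_s})=\int\frac{f_s(\lambda)-f_s(0)}{\lambda^2}\,d(\mu'-\mu)(\lambda),$$
where the integrand is extended continuously to $0$.

Apply Lemma 1 with noise variance $4\Delta\ell^2$, letting the algorithm simulate all other summands. It gives $|f_s|\le2$ on the disc $|\lambda|\le2\ell$. The $j$th Taylor coefficient of $f_s$ is therefore at most $2(2\ell)^{-j}$ in modulus. The terms with $j\le J+1$ cancel in the integral. The remaining terms of the integrand sum to at most $2^{-J}\ell^{-2}$ on $[0,\ell]$. Integrating over $s\in[0,1]$ proves the claim. ∎

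**Measures with matching moments.** Let $\mathcal L_1,\dots,\mathcal L_J$ be the Lagrange polynomials for the nodes $1^2,\dots,J^2$. For $0\le y\le1$,
$$|\mathcal L_j(y)|\le|\mathcal L_j(0)|=\frac{2\,J!^2}{(J-j)!\,(J+j)!}\le2.$$
Consequently, for $0\le u\le b$, the measures
$$\Gamma_b=2\sum_{j=1}^J\delta_{bj^2},\qquad \Gamma_{b,u}=\delta_u+\sum_{j=1}^J\big(2-\mathcal L_j(u/b)\big)\delta_{bj^2}\tag{2}$$
are nonnegative and have equal moments of degrees $0,\dots,J-1$. Both have mass $2J$, and all their coefficients are at most 4.

**The two inputs.** Set
$$u=\frac1D,\quad v=\frac{1-\eta/2}D,\quad R=16\Delta J^4,\quad b=\sqrt{v/R},\quad b_i=2^{-i}b,\quad v_i=4^{-i}v.$$
Since $R=192J^5\sqrt q$, the hypothesis gives $1\le R\le c'\eta^2D$, where $c'\to0$ as $c\to0$. In particular $u<b$. Define
$$\kappa=\sum_{i=1}^{J-1}v_i\Gamma_{b_i}+v_J\delta_0,\qquad \mu^0=v\Gamma_b+\kappa,\qquad\mu^1=v\Gamma_{b,u}+\kappa.$$

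**Indistinguishability.** We pass from $\mu^0$ to $\mu^1$ in three stages.

1. For $i=J-1,\dots,1$, in this order, replace $\Gamma_{b_i}$ by $\Gamma_{b_i,0}$.
2. In layer $i=0$, replace $\Gamma_b$ by $\Gamma_{b,u}$.
3. For $i=1,\dots,J-1$, in this order, restore $\Gamma_{b_i}$.

Layer $i$ is supported in $[0,J^2b_i]$. Whenever it is changed, the rest of the measure has an atom at zero of mass at least $v_{i+1}=4\Delta(J^2b_i)^2$. So Lemma 2 applies at every step, and each step changes the acceptance probability by at most $64J\Delta2^{-J}$. There are fewer than $2J$ steps, so the total change is $O(J^3/n^2)$.

**Completion to kernel matrices.** For $s=0,1$, let $K_s$ have unit diagonal and off-diagonal part $X_{\mu^s}$. Then
$$K_s=S_s+M_s+E_s+(1-w_s)I.$$
Here $S_0=0$, and $S_1$ is the sum of the matrices $ugg^\top$ over the spikes of weight $u$. The matrix $M_s$ is the sum of $\lambda gg^\top$ over the other spikes, $E_s$ is the Gaussian part, and $w_s$ is the total weight of all spikes.

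Summing over nodes and layers gives three bounds for $M_s$. The expected number of its spikes is at most $5JR$. Their expected total weight is at most $14\sqrt{R/D}$. Each off-diagonal entry has variance at most $6J/D$.

In addition, $\mathbb E\|E_s\|_2^2\le n^{-4}$ and $\eta\ge n^{-1/2}$. The number of spikes in $S_1$ is Poisson with mean $(1-\eta/2)D$, and $\eta^2D$ is large. By the inequalities of Markov and Chebyshev, the following hold together with probability at least $0.95$:

- $M_s$ has total weight at most $\eta/8$ and rank at most $500JR$, and $\|M_s/n\|_2^2\le CJ/D$;
- $\|E_s\|\le\eta/8$;
- if $s=1$, the number of spikes in $S_1$ lies between $(1-3\eta/4)D$ and $(1-\eta/4)D$.

Condition each input on its event. The acceptance probabilities now differ by at most $0.1+O(J^3/n^2)\le1/4$, which is (c).

Since $1-w_1\ge\eta/8$, we have $K_1\succeq S_1\succeq0$. The matrix $S_1$ has rank at most $D$ and trace at least $(1-\eta)n$, which gives (b).

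Finally, $K_0\succeq(1-\eta/4)I$ and $\|K_0-M_0\|\le2$. Together with $\|M_0\|_\alpha\le(\operatorname{rank}M_0)^{1/\alpha-1/2}\|M_0\|_2$, this gives (a). ∎

### A.2 Proof of Theorem 3

Put $h_m=-\sum_i\lambda_i\log(\lambda_i+1/m)$, and note that $h_m\le h_t\le h_m+\log(t/m)$. Let $\widehat C$ be the empirical covariance of $m$ samples, so that $H(\widehat C)=\log\mathrm{Vendi}_1(x_1,\dots,x_m)$. We prove
$$h_m\le\mathbb EH(\widehat C)\le h_m+\log2,\qquad h_t\le\log\mathrm{Vendi}^{(t)}_1(P)\le h_t+2\log2.\tag{3}$$

**The empirical score.** We have $\mathbb E[\widehat C\mid x_1]\preceq C_X+I/m$. The logarithm is operator concave and operator monotone, so for $\epsilon>0$,
$$-\mathbb EH(\widehat C)\le\mathbb E\big\langle\phi(x_1),\log(\widehat C+\epsilon I)\phi(x_1)\big\rangle\le\operatorname{tr}C_X\log(C_X+I/m+\epsilon I).$$
Letting $\epsilon\to0$ gives the first inequality.

Next, let $(\widehat\lambda_j,z_j)$ be the at most $m$ eigenpairs of $\widehat C$ with $\widehat\lambda_j>0$. Two applications of Jensen's inequality give
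$$H(\widehat C)+\operatorname{tr}\widehat C\log(C_X+I/m)\le\sum_j\widehat\lambda_j\log\frac{\langle z_j,(C_X+I/m)z_j\rangle}{\widehat\lambda_j}\le\log2.$$
Taking expectations gives the second inequality.

**The truncated score.** Let $A=-\sum_{i\le t}\lambda_i\log(\lambda_i+1/t)+\tau\log t$. Since $\lambda_i\le1/t$ for $i>t$, we have $h_t\le A\le h_t+\log2$. Also,
$$\log\mathrm{Vendi}_1^{(t)}(P)=-\sum_{i\le t}\lambda_i\log\lambda_i^{\rm trunc}-\frac\tau t\sum_{i\le t}\log\lambda_i^{\rm trunc}\ge A,$$
by $\lambda_i^{\rm trunc}\le\lambda_i+1/t$ and Jensen's inequality. Conversely, $\sum_{i\le t}(\lambda_i+1/t)\le2$, so Gibbs' inequality yields
$$\log\mathrm{Vendi}_1^{(t)}(P)\le-\sum_{i\le t}\lambda_i^{\rm trunc}\log(\lambda_i+1/t)+\log2\le A+\log2.$$
This proves (3).

**Concentration.** As in [6], we use bounded differences. For $m\ge2$, let $\widehat C'$ be the covariance with one sample omitted. The standard bounds on the entropy of a mixture give
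$$0\le H(\widehat C)-(1-1/m)H(\widehat C')\le\log(em)/m.$$
The Efron–Stein inequality then gives $\operatorname{Var}H(\widehat C)\le\log^2(em)/m=O(1)$. Chebyshev's inequality and (3) finish the proof. ∎

### A.3 Proof of Theorem 4

Write $s=\|\lambda\|_\alpha$, $V=\mathrm{Vendi}_\alpha(P)=s^{-p}$ and $\Lambda=\log(2m)$. Unless indicated otherwise, expectations of functions of $(x,y)$ are under $P\otimes P$.

The eigenvalues with index above $t$ have $\ell_\alpha$ norm at most $t^{-1/p}$. It follows that $\max\{s/2,t^{-1/p}\}\le\|\lambda^{\rm trunc}\|_\alpha\le s+t^{-1/p}$, and hence
$$2^{-p}\min\{V,t\}\le\mathrm{Vendi}_\alpha^{(t)}(P)\le2^p\min\{V,t\}.\tag{4}$$

**Lemma 3.** *Let $r\ge1$, and let $\nu$ be the probability that $\mathrm{Alive}_\gamma(x,r)$ returns false for $x\sim P$.*

*(a) This call makes at most $r(1+\log_2r)$ evaluations in expectation.*

*(b) $\gamma r^{-1/p}\nu^{1/\alpha}\le\sqrt2\,s$.*

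*(c) Let $B$ be a symmetric set of pairs on which $|k|\ge\gamma$, with $P\{y:(x,y)\in B\}\le1/r$ for every $x$. Then $(P\otimes P)(B)\le3\nu/r$.*

*Proof.* Let $A(x,y)=\mathbf 1\{|k(x,y)|\ge\gamma\}$. Let $a_j(x)$ be the probability that $\mathrm{Alive}_\gamma(x,j)$ returns true, and put $d_j(x)=\mathbb E_yA(x,y)a_j(y)$. Both are nonincreasing in $j$. Moreover, $a_0=1$ and
$$a_{j-1}(x)\,d_{\lfloor j/2\rfloor}(x)=a_{j-1}(x)-a_j(x).\tag{5}$$

(a) Fix a top-level step $j_0$. Within that step, let $f_l(x,j)P(dx)$ be the expected number of executions of step $j$ by calls at recursion depth $l$ with argument in $dx$. We claim that
$$\sum_{j>h}f_l(x,j)\le a_h(x)\qquad\text{for all }h\ge0.$$
For $l=0$ this holds because $f_0(x,j)=a_{j_0-1}(x)\mathbf 1\{j=j_0\}$. A call can reach step $i$ only if it was made from a step $j\ge2i$. So, by induction,
$$f_{l+1}(y,i)=a_{i-1}(y)\,\mathbb E_x\Big[A(x,y)\sum_{j\ge2i}f_l(x,j)\Big]\le a_{i-1}(y)d_{2i-1}(y)\le a_{i-1}(y)-a_i(y).$$
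Summing over $i>h$ proves the claim. With $h=0$, it says that each depth costs at most one evaluation in expectation. There are at most $1+\log_2r$ depths and $r$ choices of $j_0$.

(b) Define
$$w(x,y)=A(x,y)\sum_{j=1}^ra_{j-1}(x)a_{\lfloor j/2\rfloor}(y).$$
By (5), $\mathbb E_yw=1-a_r(x)\le1$ and $\mathbb Ew=\nu$. To bound $\mathbb E_xw$, put $i=\lfloor j/2\rfloor+1$. Each $i$ occurs at most twice, and $j-1\ge\lfloor i/2\rfloor$. Hence
$$\mathbb E_xw=\sum_jd_{j-1}(y)a_{\lfloor j/2\rfloor}(y)\le2\sum_{i\ge1}a_{i-1}(y)d_{\lfloor i/2\rfloor}(y)\le2.$$
By the Schur test, the integral operator with kernel $w\operatorname{sign}k$ has norm at most $\sqrt2$. Its squared Hilbert–Schmidt norm is at most $r\nu$, since $w\le r$. Its Schatten-$p$ norm is therefore at most $\sqrt2(r\nu)^{1/p}$. Hölder's inequality gives $\gamma\nu\le\mathbb E[|k|w]\le\sqrt2\,s\,(r\nu)^{1/p}$.

(c) By (5) and monotonicity, $r\,\mathbb E[A(x,y)a_r(x)a_r(y)]\le\nu$. Now integrate the inequality
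$$1\le a_r(x)a_r(y)+(1-a_r(x))+(1-a_r(y))$$
over $B$. Each of the three terms contributes at most $\nu/r$. ∎

For a function $W(x,y)$, write $\widehat W=\frac1m[W(x_i,y_j)]_{i,j}$, using the samples of Step 1.

**Lemma 4.** *Let $W$ be symmetric, with $|W|\le M$, $\sup_x\mathbb E_yW^2\le h$, and operator norm at most $\omega$ on $L^2(P)$. Then*
$$\mathbb E\|\widehat W\|^2\le C\Lambda^2\big(\omega^2+h/m+M^2/m^2\big).$$

*Proof.* We use Rudelson's inequality [21] in its symmetrized form. For $m$ i.i.d. bounded vectors in a Hilbert space,
$$\mathbb E\Big\|\sum_jY_j\otimes Y_j\Big\|\le2m\|\mathbb EY_1\otimes Y_1\|+C\Lambda\,\mathbb E\max_j\|Y_j\|^2.$$
The ambient dimension does not appear, because the vectors span at most $m$ dimensions.

Apply it to the columns $Y_j$ of $m\widehat W$, conditionally on the $x_i$. The norm of their second-moment matrix equals $\|\sum_iW(x_i,\cdot)\otimes W(x_i,\cdot)\|$. A second application bounds the expectation of this norm by $2m\omega^2+C\Lambda h$. The scalar Chernoff bound, conditionally on the $y_j$, gives $\mathbb E\max_j\|Y_j\|^2\le C(mh+\Lambda M^2)$. Combine these bounds and divide by $m^2$. ∎

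**Cost.** There are $O(\Lambda^2)$ pairs $(\gamma,r)$, so Lemma 3(a) gives the stated cost.

**Upper bound on $L$.** Let $\widehat C,\widehat C'$ be the empirical covariances of the $x_i$ and of the $y_j$. Then $L_0^\alpha=\operatorname{tr}(\widehat C^{1/2}\widehat C'\widehat C^{1/2})^{\alpha/2}$. This expression is symmetric in its two arguments and concave in each, so $\mathbb EL_0^\alpha\le s^\alpha$. Together with Lemma 3(b), this gives $\mathbb EL^\alpha\le C\Lambda^2s^\alpha$. With probability $0.99$, therefore,
$$L\le C\Lambda^2s.\tag{6}$$

**Lower bound on $L$.** Suppose that $V\le c_0m^2/\Lambda^3$, for a small constant $c_0$. We show that with probability at least $0.95$,
$$L\ge c\Lambda^{-3}s\,(1+V/m)^{1/p-1/2}.\tag{7}$$

Eigenvalues at most $c/V$ contribute at most $(c/V)^{\alpha-1}\le s^\alpha/2$ to $s^\alpha$. Hence some interval $(u,2u]$ contains $D\ge1$ eigenvalues, where
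$$u\ge c/V,\qquad Du^\alpha\ge cs^\alpha/\Lambda.\tag{8}$$
It follows that $Du^2\ge c/(V\Lambda)$. Since $Du\le1$, we obtain
$$u\ge Du^2\ge C_0\Lambda^2/m^2,\tag{9}$$
where $C_0$ can be made as large as needed by decreasing $c_0$.

Let $z_i$ be the eigenvectors of $C_X$ for these $D$ eigenvalues, and define
$$\Pi(x,y)=\sum_i\frac{\langle\phi(x),z_i\rangle\langle\phi(y),z_i\rangle}{\lambda_i}.$$
This is the kernel of an orthogonal projection of rank $D$ on $L^2(P)$. It satisfies
$$|\Pi|\le1/u,\qquad\mathbb E_y\Pi^2\le1/u,\qquad\mathbb E\Pi^2=D.$$
Also, $\mathbb E_y[k\Pi]=\sum_i\langle\phi(x),z_i\rangle^2$ lies in $[0,1]$, and its mean lies in $[Du,2Du]$. Set $M=\sqrt{m/u}$.

*Case 1: $\mathbb E\big[|k\Pi|\,\mathbf 1\{|\Pi|>M\}\big]\le Du/400$.*

The two-sample U-statistic $\operatorname{tr}(\widehat k^\top\widehat\Pi)$ has mean at least $Du$ and variance at most $4Du/m+D/m^2$. By (9) and the inequality $(Du)^2\ge Du^2$, it is at least $Du/2$ with probability $0.99$. Let $W=\Pi\,\mathbf 1\{|\Pi|\le M\}$. By Markov's inequality, $\operatorname{tr}(\widehat k^\top\widehat W)\ge Du/4$ with probability $0.98$.

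The Schur test bounds the operator norm of $\Pi-W$ by $1/(uM)=(mu)^{-1/2}$. Apply Lemma 4 with $\omega=1+(mu)^{-1/2}$ and $h=1/u$. With probability $0.98$,
$$\|\widehat W\|\le C\Lambda(1+V/m)^{1/2},\qquad\|\widehat W\|_2^2\le100D.$$
Hölder's inequality now gives
$$Du/4\le L_0\|\widehat W\|_p\le CL_0\Lambda D^{1/p}(1+V/m)^{1/2-1/p}.$$
Combined with (8), this is (7).

*Case 2: the same expectation exceeds $Du/400$.*

Pairs with $|k|<m^{-2}$ contribute at most $\sqrt D/m^2\le Du/800$, by (9). Divide the remaining pairs into $O(\Lambda^2)$ classes according to
$$\gamma\le|k|<2\gamma,\qquad r\le u\Pi^2<2r,$$
where $\gamma$ and $r$ are powers of two and $m\le r\le1/u\le m^2$. Some class $B$ has measure $\mu$ with
$$\gamma\mu\sqrt{r/u}\ge cDu/\Lambda^2.\tag{10}$$

The bounds on $\Pi$ show that every section of $B$ has measure at most $1/r$, and that $r\mu\le Du$. So Lemma 3(c) gives $\nu\ge r\mu/3$. By (10) and $r\le1/u$, we have $\mu\ge cDu^2/\Lambda^2$. The expected number of false answers for this pair $(\gamma,r)$ is thus at least $m^2\mu/3\ge cC_0$.

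Consequently $\widehat\nu_{\gamma,r}\ge r\mu/6$ with probability $0.99$. On this event,
$$L_{\gamma,r}\ge c\gamma r^{-1/p}(r\mu)^{1-1/p}\ge c\gamma\mu\,r^{1-1/p}(Du)^{-1/p}\ge c\Lambda^{-2}D^{1/\alpha}u\,(ur)^{1/2-1/p}.$$
Since $ur\ge cm/V$, inequality (7) again follows from (8).

**The final ratio.** By (6), $\widehat V\ge c\Lambda^{-2p}\min\{V,t\}$. It remains to bound $\widehat V/\min\{V,t\}$ from above.

If $V\ge t$, the ratio is at most 1. If $c_0m^2/\Lambda^3<V<t$, it is at most $C\Lambda^3t/m^2$. Otherwise (7) bounds it by
$$C\Lambda^{3p}\min\big\{t/V,\ (1+V/m)^{p/2-1}\big\}\le C\Lambda^{3p}(t/m)^{1-2/p}.$$
For the last step, use the first term when $V/m\ge(t/m)^{2/p}$ and the second term otherwise. Since $1-2/p=(2-\alpha)/\alpha$, the theorem follows from (4). ∎

### A.4 Proof of Theorem 1

By (1), it suffices to bound $Q_\alpha$ from above and $Q_\alpha^{\rm mat}$ from below.

**Upper bound.** First, $\widetilde O(t^2)$ evaluations always give a factor 2. Theorem 1 and the projection lemma of [4] show that, with $N$ samples and probability $0.9$, the empirical and population truncated spectra are within $C/\sqrt N$ in $\ell_2$. Take $N=C't\log^2t$. The $\ell_\alpha$ distance is then at most $\epsilon\,t^{1/\alpha-1}/\log t$, with $\epsilon$ as small as we wish. For $\alpha>1$ this suffices because $\|\lambda^{\rm trunc}\|_\alpha\ge t^{1/\alpha-1}$. For $\alpha=1$ it suffices by Fannes' inequality.

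Theorems 3 and 4 each place the ratio of an estimate to the target in a known interval. Dividing by the geometric mean of the endpoints gives an $F$-approximation as soon as the ratio of the endpoints is at most $F^2$.

For $\alpha=1$ this holds with $m=\lceil Ct/F^2\rceil$. For $1<\alpha<2$ it holds for a power of two $m$ with
$$m^2=\widetilde O\big(t^2/F^{4\alpha/(2-\alpha)}+t/F^2\big),$$
and we stop the estimator at 100 times the bound on its expected cost. If the required $m$ exceeds $t$, the factor-2 algorithm already meets the claimed bound.

**Lower bound.** Put $n=t$. Suppose that the scores of two random inputs always lie in two ranges separated by a factor greater than $F^2$. Then an $F$-approximation gives a test whose acceptance probabilities differ by at least $1/3$. If a parameter range below is empty, the corresponding bound on $1+Q^{\rm mat}_\alpha$ is trivial.

*The first term for $\alpha=1$.* Apply Theorem 2 with $\eta=1/\log n$. Concavity of entropy for $K_0$, and splitting the spectrum after $D$ terms for $K_1$, give
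$$H(K_0/n)\ge\log n-1,\qquad H(K_1/n)\le\log(2D)+1.\tag{11}$$
With $D=\lfloor n/(15F^2)\rfloor$, the scores differ by a factor greater than $F^2$. So $cn^2/(F^4\log^{14}n)$ queries do not suffice.

*The first term for $1<\alpha<2$.* Take $\eta=1/2$, $D=\lfloor n/(2\cdot6^pF^2)\rfloor$ and
$$q\le c\,n^2/(F\log^4n)^{4\alpha/(2-\alpha)}.$$
The hypothesis of Theorem 2 holds because the exponent is at least 4. Part (a) gives $\|K_0/n\|_\alpha\le3n^{-1/p}$, and part (b) gives $\|K_1/n\|_\alpha\ge D^{-1/p}/2$. The two scores are therefore at least $3^{-p}n$ and at most $2^pD$. Their ratio exceeds $F^2$.

*The second term.* Let $D=\lceil n/F^2\rceil-1$. Compare the identity matrix with the matrix $K_{ij}=\mathbf 1\{\sigma_i=\sigma_j\}$, where the labels $\sigma_i$ are independent and uniform on $[D]$. The scores are $n$ and at most $D$. Along the path of all-zero off-diagonal answers, $q$ queries meet an equal pair with probability at most $q/D$. Hence $q\ge D/3$. ∎

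### A.5 Proof of Corollary 1

Take $K_0,K_1$ from Theorem 2 with $\eta=1/\log n$. Realize $K_s$ as the Gram matrix of unit vectors, and multiply these vectors by the bandwidth. Their Gaussian kernel matrix is
$$G_s=\big[e^{(K_s)_{ij}-1}\big]_{i,j}=e^{-1}\sum_{l\ge0}K_s^{\circ l}/l!,$$
where $\circ$ denotes entrywise powers. One query to $G_s$ is equivalent to one query to $K_s$.

By the Schur product theorem, every $K_s^{\circ l}$ is a kernel matrix, and $K_0^{\circ l}\succeq(1-\eta)I$ for $l\ge1$. Hence $H(G_0/n)\ge(1-1/e)\log n-1$.

For $G_1$, separate the terms $l=0$, $l=1$ and $l\ge2$. The upper bound on the entropy of a mixture and (11) give
$$H(G_1/n)\le e^{-1}\log D+(1-2/e)\log n+C.$$
The difference exceeds $2\log F$ for $D=\lfloor cn/F^{2e}\rfloor$, and Theorem 2(c) completes the proof. ∎

### A.6 Proof of Theorem 5

We use the kernel $k(x,y)=\mathbf 1\{x=y\}$, whose eigenvalues are the masses of the atoms of $P$. Set
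$$J=\lceil3\log_2t\rceil,\quad D=\lfloor c_1t/F^2\rfloor,\quad N_0=t/(C_1F^2J^3)^{1/(2-\alpha)},\quad u=1/D,\quad b=1/(J^2N_0).$$
We choose $c_1$ small and then $C_1$ large. We may assume that $N_0$ exceeds a large constant. Then $D$ is large and $u/b$ is small.

**The two distributions.** Using (2), let $\mu^0=\frac u4\Gamma_b$ and $\mu^1=\frac u4\Gamma_{b,u}$. Under hypothesis $s$, create $\mathrm{Poi}(\mu^s(\{\lambda\})/\lambda^2)$ atoms of each mass $\lambda$, and let $w_s$ be their total mass. Add a diffuse part of mass $1-\mathbb Ew_s$, and normalize to obtain $P_s$. The diffuse part can be replaced by sufficiently many equal atoms, with arbitrarily small effect on what follows.

The atoms at the nodes $bj^2$ have expected total mass at most $2u/b$. The expected sum of their $\alpha$th powers is at most $Jub^{\alpha-2}\le t^{1-\alpha}$. Under hypothesis 1 there are also $\mathrm{Poi}(D/4)$ atoms of mass $u$.

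So with probability $0.95$ under each hypothesis, the mass before normalization lies in $[1/2,2]$ and, by (4), the corresponding one of the following bounds holds:
$$\mathrm{Vendi}^{(t)}_\alpha(P_0)\ge ct,\qquad\mathrm{Vendi}^{(t)}_\alpha(P_1)\le CD.$$
For small $c_1$, these bounds differ by a factor greater than $F^2$.

**Indistinguishability.** Draw a Poisson sample whose intensity is $N_0$ times the unnormalized measure. The numbers of values seen exactly $j$ times, for $j\ge1$, are independent Poisson variables. Their means are $N_0\mathbf 1\{j=1\}+\int f_j\,d\mu^s$, where
$$f_1(\lambda)=\frac{N_0(e^{-N_0\lambda}-1)}\lambda,\qquad f_j(\lambda)=\frac{e^{-N_0\lambda}(N_0\lambda)^j}{j!\,\lambda^2}\quad(j\ge2).$$
These functions are entire, and $\sum_j\max_{|\lambda|=2/N_0}|f_j(\lambda)|\le CN_0^2$.

The measures $\mu^0,\mu^1$ are supported in $[0,1/N_0]$, have mass at most $J$, and have equal moments of degrees below $J$. By Cauchy's estimates, the two sequences of means differ in $\ell_1$ by at most $CJN_0^22^{-J}=O(J/t)$. This also bounds the total variation distance between the kernel matrices of the two samples, each listed in random order.

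When the total mass is at least $1/2$, the sample has at least $N_0/4$ points with probability $0.99$. Given $P_s$ and the sample size, these points are i.i.d. from $P_s$. An $F$-approximation from at most $N_0/4$ samples would therefore distinguish the hypotheses with advantage at least $1/3-0.12$. This contradicts the total variation bound. ∎
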